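# A Sharp Approximation Threshold for Label-Optimal Agnostic Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an efficient active learner can approximate the best $s$-sparse homogeneous halfspace in $\mathbb R^d$ with a number of labels nearly linear in $s$. The answer is the constant
$$\rho_\star=\frac{1}{2\,\mathrm{erfc}(\sqrt{\ln 2})}=2.0917\ldots$$
For every fixed $\mu>0$, we give a polynomial-time online active learner that attains error $(\rho_\star+\mu)\mathrm{OPT}+\epsilon$ under every isotropic log-concave marginal, using $s\cdot\mathrm{polylog}(d/\epsilon)$ labels. In contrast, any efficient active statistical query learner with ratio $\rho_\star-\mu$ needs a query whose accuracy costs $\tilde\Omega(\min\{s,\sqrt d\}^3)$ labels, even under the Gaussian. For $s\le\sqrt d$ the cubic bound is tight just below $\rho_\star$, so the exponent of the label complexity jumps from one to three. We also give an attribute-efficient approximation scheme, which attains ratio $1+\mu$ with $s^{O(1/\mu^2)}\mathrm{polylog}(d/\epsilon)$ labels. For $s\le\sqrt d$ and all small $\mu$ outside a discrete set, its exponent equals that of our lower bound.

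## 1 Introduction

When labels are the expensive part of a data set, a learner can save in two ways. It can choose which instances to have labeled, which is active learning. It can also exploit the fact that only $s$ of the $d$ attributes matter, which is attribute efficiency. For homogeneous halfspaces under isotropic log-concave marginals, both savings survive adversarial label noise. Building on the localization method of [ABL17], Zhang [Zha18] gave an efficient learner that uses $\tilde O(s)$ labels, and Shen [She21] obtained this bound with an online localized Perceptron. Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log\frac{d}{\epsilon\delta}$ and constants that depend on the approximation ratio.

These learners have near-optimal label complexity, but their error is $c\cdot\mathrm{OPT}+\epsilon$ for a large unspecified constant $c$. Algorithms with $c$ close to one [Dan15, DKM26] use a number of labels that is a high power of $d$. Shen [She21] asked whether his online approach can be pushed to error $\mathrm{OPT}+\epsilon$. We study the question underneath: *what is the best approximation ratio that an efficient, label-optimal learner can attain, and how many labels does a better ratio cost?*

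| Work | Marginal | Ratio | Labels |
|---|---|---|---|
| [ABL17] | isotropic log-concave | unspecified constant | $\mathrm{poly}(d,\log\frac1\epsilon)$ |
| [Zha18, She21] | isotropic log-concave | unspecified constant | $\tilde O(s)$ |
| [Dan15] | uniform on the sphere | $1+\mu$ | $\tilde O(d^{\mathrm{poly}(1/\mu)})$ |
| [DKM26] | log-concave | $1+\mu$ | $(d/\epsilon)^{O_\mu(1)}$ |
| **Theorem 1** | isotropic log-concave | $\rho_\star+\mu$ | $\tilde O(s)$ |
| **Theorem 2** (SQ lower bound) | Gaussian | $\rho_\star-\mu$ | $\tilde\Omega(\min\{s,\sqrt d\}^3)$ |
| **Theorem 3** | isotropic log-concave | $1+\mu$ | $\tilde O(s^{O(1/\mu^2)})$ |

*Table 1: Approximation ratio and label complexity.*

### 1.1 Main results

Let $\mathcal C$ be the class of halfspaces $\mathrm{sign}(u\cdot x)$ with $\|u\|=1$ and $\|u\|_0\le s$. For a distribution $D$ on $\mathbb R^d\times\{-1,1\}$, let $\mathrm{err}_D(h)=\Pr(h(x)\ne y)$ and $\mathrm{OPT}=\min_{u\in\mathcal C}\mathrm{err}_D(u)$. The labels are arbitrary, and $\mathrm{OPT}$ is unknown to the learner.

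**Assumption 1.** The marginal $D_X$ is isotropic log-concave.

**Theorem 1 (Informal).** *Fix $\mu>0$. Under Assumption 1, a polynomial-time online active learner attains error $(\rho_\star+\mu)\mathrm{OPT}+\epsilon$ with $\tilde O(s)$ labels.*

With unlimited computation, $\tilde O(s)$ labels suffice for every ratio above one (Remark 7). A matching lower bound must therefore be computational. We prove it in the active statistical query (SQ) model of [BF13], where a query of tolerance $\omega$ is charged $\omega^{-2}$ labels.

**Theorem 2 (Informal).** *Fix $\mu>0$ and a small enough constant $\epsilon$. An efficient active SQ learner with error $(\rho_\star-\mu)\mathrm{OPT}+\epsilon$ needs $\tilde\Omega(\min\{s,\sqrt d\}^3)$ labels, even when $D_X$ is Gaussian.*

For non-sparse halfspaces, the two bounds read $\tilde O(d)$ and $\tilde\Omega(d^{3/2})$. So the threshold is the same with and without sparsity, and no isotropic log-concave marginal is worse than the Gaussian. Our last result describes what lies below the threshold.

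**Theorem 3 (Informal).** *There are constants $\rho_\star=\rho_1=\rho_2>\rho_3\ge\rho_4\ge\cdots$ with $\rho_k=1+\Theta(k^{-1/2})$ such that, under Assumption 1, every ratio above $\rho_k$ is attainable in polynomial time with $\tilde O(s^k)$ labels. For $k=1,2$ and all sufficiently large $k$, every ratio below $\rho_k$ costs an efficient active SQ learner $\tilde\Omega(\min\{s,\sqrt d\}^{k+1})$ labels.*

For the finitely many remaining $k$, we prove the lower bound only below a constant $\rho_k^\circ\le\rho_k$. Our learner is improper: it outputs a constant-size decision tree with linear tests. The degree of its polynomial running time depends on $k$ and $\mu$, and we do not make this dependence explicit.

### 1.2 Overview of our techniques

**1) An extremal problem in one dimension.** A Perceptron update sees the labels through their correlation with $x$. Let $z\sim N(0,1)$, and flip the label $\mathrm{sign}(z)$ whenever $|z|>\sqrt{2\ln2}$. This corrupts a fraction $1/(2\rho_\star)=0.239\ldots$ of the labels and removes all correlation with $1$, $z$ and $z^2$. A learner that cannot find the direction of $z$ has error $1/2$, which gives the ratio $\rho_\star$. We prove that no other threshold and no other label bias gives a larger ratio. The proof uses a two-point inequality for the Gaussian isoperimetric function.

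**2) Unlabeled data make the target direction Gaussian.** That inequality fails badly for general log-concave laws. Let $z$ be exponential, and let $y=1$ when $z<\tau$ or $z>b$, where $b>1$ solves $be^{-b}=\tau e^{-\tau}$. Then $y$ is uncorrelated with $z$, yet the best constant prediction loses an unbounded factor against the best threshold as $\tau\to0$.

We show that non-Gaussianity gives the target direction away. If $u\cdot x$ has a noticeable higher cumulant on a convex cell, then unlabeled data yield a polynomial-size list of linear functions, one of which is correlated with $u\cdot x$. This step uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26]. We split the cell along every function in the list. All the resulting cells share the same labeled examples, so the search costs only a factor $\log d$ in labels.

**3) Progress that does not decay with depth.** A correct split reduces the conditional variance of $u\cdot x$. To make the reduction independent of the depth, we must whiten each cell, and whitening destroys sparsity. We therefore estimate the label cumulants entrywise in the original coordinates. Among all tensors consistent with these estimates, we take one of least Frobenius norm in the whitened coordinates. After constantly many rounds we obtain a small constant additive error. Running the procedure inside a band supplied by the localized Perceptron turns this into the additive error $\mu\,\mathrm{OPT}+\epsilon$.

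### 1.3 Related works

Constant-factor agnostic learning under log-concave marginals goes back to [ABL17] and was recently extended to affine halfspaces [Zhe26]. The idea of running a more accurate learner inside the band of a constant-factor learner is due to Daniely [Dan15].

The closest algorithms are those for multi-index models. In [DIKZ25], directions are found from conditional label moments under the Gaussian, with qualitatively matching SQ lower bounds. In [DKM26], a log-concave distribution is split recursively into convex cells using flattened moment tensors and isoperimetry. In [DIKM26], a distribution that is smooth with respect to a Gaussian is split into cells that match Gaussian moments. We borrow this partitioning scheme. Those works are passive and not attribute-efficient, and they do not identify the optimal ratio for a given number of labels. Our random contractions come from tensor decomposition [MSS16].

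Our lower bound follows the hidden-direction method of [DKS17] and the $L_1$ duality of [DKPZ21], with a hypercontractive estimate added to handle active filters. The first non-vanishing label moment is also known to govern the complexity of single-index models, both dense [DPLB24] and sparse [CWL+25].

**Roadmap.** Section 2 fixes notation and defines $\rho_k$. Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 concludes. The appendices contain the remaining proofs and the cited tools.

## 2 Preliminaries

An *online active learner* reads a stream of independent examples from $D$. It sees each instance and decides at once whether to request the label.

An *$(N,\omega)$ active SQ learner* knows $D_X$, has unlimited computation, and makes at most $N$ adaptive queries. A query consists of a filter $\chi:\mathbb R^d\to[0,1]$ with $\mathbb E\chi\ge1/N$ and a function $\psi:\mathbb R^d\times\{-1,1\}\to[0,1]$. The answer is an arbitrary number within $\omega$ of $\mathbb E[\chi\psi]/\mathbb E\chi$. The output may be any classifier. We call the learner *efficient* if $N=\mathrm{poly}(d)$.

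We write $\|\cdot\|$ for the Euclidean and operator norms. For a tensor $S$, $\|S\|_F$ is its Frobenius norm and $\|S\|_\infty$ is its largest absolute entry. We write $S[g]$ for the contraction of a symmetric tensor $S$ with a tensor $g$ of lower order. Log-concave laws may be supported on an affine subspace.

For log-concave $x$, let $\kappa_j(x)=\nabla^j_\theta\ln\mathbb Ee^{\theta\cdot x}|_{\theta=0}$ be the $j$th cumulant tensor. For a square-integrable random variable $f$ and $j\ge1$, let
$$\kappa_j(f;x)=\nabla_\theta^j\,\frac{\mathbb E[fe^{\theta\cdot x}]}{\mathbb Ee^{\theta\cdot x}}\bigg|_{\theta=0}.$$
The entries of these tensors are fixed polynomials in the moments $\mathbb Ex^\alpha$ and $\mathbb E[fx^\alpha]$ with $|\alpha|\le j$. Directly from the definitions,
$$\kappa_j(f;Wx+b)=W^{\otimes j}\kappa_j(f;x),\qquad \kappa_{j+1}(x)[v]=\kappa_j(v\cdot x;x).$$

Let $\varphi$ and $Q$ be the density and the upper tail of $N(0,1)$. Then $\rho_\star=1/(4Q(\sqrt{2\ln2}))$.

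**Definition 4.** A pair $(z,y)$ with $z\sim N(0,1)$ and $y\in\{-1,1\}$ is *$k$-blind* if $\mathrm{Cov}(y,z^j)=0$ for $1\le j\le k$. It is *balanced* if $\mathbb Ey=0$. Let $\rho_k$ be the least $\rho\ge1$ such that, for all $k$-blind pairs and all $\tau\in\mathbb R$,
$$\min_{b=\pm1}\Pr(y\ne b)\le\rho\cdot\Pr\big(y\ne\mathrm{sign}(z-\tau)\big).$$
Let $E_k=\min_{\deg f\le k}\mathbb E|\mathrm{sign}(z)-f(z)|$ and $\rho_k^\circ=1/(1-E_k)$.

By $L_1$–$L_\infty$ duality, some $g:\mathbb R\to[-1,1]$ is orthogonal to all polynomials of degree at most $k$ and satisfies $\mathbb E[g(z)\,\mathrm{sign}(z)]=E_k$. Taking $\mathbb E[y\mid z]=g(z)$ gives a balanced $k$-blind pair with
$$\Pr(y\ne\mathrm{sign}(z))=1/(2\rho_k^\circ).\tag{2.1}$$
Hence $\rho_k^\circ\le\rho_k$. Both sequences are non-increasing. Appendix B proves the following.

**Theorem 5.** *(i) $\rho_k=\rho_k^\circ=\rho_\star$ for $k=1,2$. (ii) $\rho_3<\rho_\star$. (iii) Both $\rho_k$ and $\rho^\circ_k$ are $1+\Theta(k^{-1/2})$, and they are equal for all sufficiently large $k$.*

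## 3 Main Algorithm

Fix $k\ge1$ and $\mu\in(0,1)$. Algorithm 1 builds one candidate for each possible scale of $\mathrm{OPT}$ and then compares the candidates on their regions of disagreement.

Let $c_0$, $c_1$ and $\Lambda(\cdot)$ be as in Lemmas 19–21, and put
$$\mu'=c_0\mu/16,\qquad \Lambda=\Lambda(\mu'),\qquad \gamma=c_1\mu'/(12\Lambda),\qquad b_i=2^{-i},\qquad r_i=b_i/\Lambda .$$
Let $I\ge0$ be the least index with $c_0r_I\le\epsilon$. The failure probability $\delta$ is divided evenly among all calls and comparisons.

**Algorithm 1: Main Algorithm**

1. Run PARTITION on $D$ with sparsity $s$. Call the result $h_{-1}$.
2. For $i=0,\dots,I$:
   - Run the localized Perceptron (Lemma 21) with parameter $r_i$, obtaining $w_i$. Let $X_i=\{x:|w_i\cdot x|\le b_i\}$.
   - Run PARTITION with sparsity $\min\{2s+1,d+1\}$ on the examples in $X_i$, representing $x$ by $x'=c_1(w_i\cdot x/b_i,\ x)\in\mathbb R^{d+1}$.
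   - Let $h_i$ be the result on $X_i$, and $\mathrm{sign}(w_i\cdot x)$ elsewhere.
3. Let $N_0=O(\mu^{-2}\log\frac{I+2}\delta)$. For each ordered pair $(h,h')$ of candidates, query the first $N_0$ new instances with $h(x)\ne h'(x)$. Skip the pair if $16N_0/\epsilon$ instances do not suffice. Eliminate $h$ if its error rate on the queried examples exceeds that of $h'$ by more than $\mu/20$.
4. Return a candidate that was not eliminated.

PARTITION receives examples from a distribution $P$ on $\mathbb R^n\times\{-1,1\}$ and a sparsity $s\le n$. Its parameters depend only on $k$ and $\gamma$. Take $m$ and $\beta$ from Lemma 12 and $C_P$ from Lemma 22, and set
$$\sigma_0=\gamma^{3/2},\quad B=1+m!\,C_P^{m/2},\quad \beta'=\frac{\beta}{2^{m+1}},\quad \zeta=\frac{(\beta'/B)^{3/2}}{24},\quad \lambda=\Big(\frac{\zeta\sigma_0}{3}\Big)^2 .$$
Let $\Gamma$ be the set of multiples of $\zeta/4$ in $[-C/\zeta,C/\zeta]$, where $C$ is a large absolute constant. Set
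$$J=|\Gamma|,\qquad T=\lceil16/(\gamma\sigma_0^2\zeta^2)\rceil,\qquad \eta=\gamma J^{-T}.$$
Finally, $c'$ is sufficiently small and $C'$ sufficiently large in terms of these constants.

**Algorithm 2: PARTITION**

1. Start with the single cell $\mathbb R^n$ at level $0$.
2. For each level $0,\dots,T-1$, draw fresh examples, shared by all cells of that level. For each such cell $R$:
   - Estimate $\mathbb E[\mathbf 1_Rx^\alpha]$ for $|\alpha|\le m$ to accuracy $c'n^{-m/2}$, using unlabeled instances.
   - Estimate $\mathbb E[\mathbf 1_R\,yx^\alpha]$ for $|\alpha|\le k$ to accuracy $c's^{-k/2}$, using labeled examples.
   - If the estimated mass of $R$ is below $\eta/2$, skip $R$. Otherwise form plug-in estimates $\bar x,\hat\Sigma,\hat K_j,\hat Y_j$ of the mean, the covariance, $\kappa_j(x)$ and $\kappa_j(y;x)$, all conditioned on $R$.
   - Let $W=(\hat\Sigma+2\lambda\,\mathrm{Id})^{-1/2}$. For each $v$ returned by DIRECTIONS, split $R$ into $J$ cells according to the point of $\Gamma$ nearest to $v\cdot W(x-\bar x)$. Add all these cells to the next level.
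3. Consider all decision trees in which each node uses one of the splits made for its cell or is a leaf labeled $\pm1$. Return the tree of least error on $C'\log\frac n\delta$ fresh labeled examples.

**Algorithm 3: DIRECTIONS**

1. For $j=1,\dots,k$, solve the convex program
$$S_j\in\arg\min\Big\{\|W^{\otimes j}S\|_F:\ \|S-\hat Y_j\|_\infty\le\tfrac\beta4(\sigma_0/\sqrt s)^k\Big\}.$$
List the left singular vectors of $W^{\otimes j}S_j$, viewed as an $n\times n^{j-1}$ matrix.
2. For $j=3,\dots,m$, repeat $n^{C'}\log\frac2\delta$ times: draw a standard Gaussian $g\in(\mathbb R^n)^{\otimes(j-2)}$ and list an orthonormal eigenbasis of the matrix $(W^{\otimes j}\hat K_j)[g]$.
3. Return all listed unit vectors.

## 4 Performance Guarantee

**Theorem 6 (Main result).** *Fix $k\ge1$ and $\mu\in(0,1)$, and suppose that Assumption 1 holds. With probability $1-\delta$, the output $h$ of Algorithm 1 satisfies*
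$$\mathrm{err}_D(h)\le(\rho_k+\mu)\,\mathrm{OPT}+\epsilon .$$
*It uses $O_{k,\mu}\big(s^k\,\mathrm{polylog}\frac d{\epsilon\delta}\big)$ labels. Its running time and unlabeled sample size are $(\frac d\epsilon\log\frac2\delta)^{O_{k,\mu}(1)}$.*

**Remark 7 (Unlimited computation).** Replace PARTITION by empirical risk minimization over sparse halfspaces, whose VC dimension is $O(s\log d)$. The proof in Section 4.2 then gives ratio $1+\mu$ with $\tilde O(s)$ labels.

### 4.1 A matching lower bound

**Theorem 8.** *Let $k\ge1$, and put*
$$s_*=\min\{s-1,\sqrt{d-1}\},\qquad L=k+3+\lceil\ln N\rceil,\qquad \omega_0=7\,(4L^2/s_*)^{(k+1)/2}.$$
*Suppose that $s_*\ge16L^2$. Every $(N,\omega)$ active SQ learner with $\omega\ge\omega_0$ has the following two properties, for some valid answers to its queries.*

1. *There is a $D$ with standard Gaussian marginal and $\mathrm{OPT}\le1/(2\rho_k^\circ)$ on which its error is at least $\frac12-\omega_0$ with probability at least $0.9$.*
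2. *If $k=1$, then for every $\nu\in(0,\frac14)$ there is a $D$ with standard Gaussian marginal and $\mathrm{OPT}\le\nu$ on which its error is at least $2\nu-\omega_0$ with probability at least $0.9$.*

By Part 1, an efficient learner with a fixed ratio below $\rho^\circ_k$ and a small enough constant $\epsilon$ needs $\omega^{-2}=\tilde\Omega(s_*^{k+1})$. Theorems 1–3 therefore follow from Theorems 5, 6 and 8. Part 2 shows that the obstruction is not confined to heavy noise: at any fixed small noise rate, a ratio below $2$ costs $\tilde\Omega(s_*^2)$ labels.

**Remark 9 (Tightness within the SQ model).** For constant $\epsilon$, one call to PARTITION with $\gamma=\epsilon/6$ already meets the error bound of Theorem 6. That call uses labels only through polynomially many expectations. After truncating the monomials, it is an SQ learner of tolerance $s^{-k/2}/\mathrm{polylog}(s)$.

### 4.2 Proof of Theorem 6

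The proof rests on the following guarantee, proved in Appendix A.1.

**Theorem 10.** *Suppose that the marginal of $P$ is log-concave with $\mathbb E\,xx^\top\preceq\mathrm{Id}$, and $n\ge2$. Fix $u$ with $\|u\|\le1$ and $\|u\|_1\le\sqrt s$. With probability $1-\delta$, the output $h$ of PARTITION satisfies*
$$\mathrm{err}_P(h)\le\rho_k\,\mathrm{err}_P(u)+P(|u\cdot x|\le\gamma)+4\gamma .$$
*It uses $O_{k,\gamma}(s^k\log\frac n\delta)$ labels and time $(n\log\frac2\delta)^{O_{k,\gamma}(1)}$.*

*Proof of Theorem 6.* Let $u$ attain $\mathrm{OPT}$, and put $\nu=\max\{\mathrm{OPT},\epsilon\}$. Condition on the success of all calls. We first show that some candidate has error at most
$$\rho_k\mathrm{OPT}+\mu\nu/4.\tag{4.1}$$

Suppose that $\nu>c_0/\Lambda$. The density of $u\cdot x$ is at most $1$, so Theorem 10 gives $\mathrm{err}_D(h_{-1})\le\rho_k\mathrm{OPT}+6\gamma$. Since $6\gamma\le\mu'/\Lambda\le\mu\nu/16$, we obtain (4.1).

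Otherwise there is $i\le I$ with $\nu\le c_0r_i\le2\nu$. We drop the index $i$. By Lemma 21, the angle between $w$ and $u$ is at most $r$, so $\|u-w\|\le r\le b$. The vector
$$u'=\tfrac12\big(1,\ (u-w)/b\big)$$
has norm at most $1$ and at most $2s+1$ nonzero entries. Moreover, $u'\cdot x'=c_1\,u\cdot x/(2b)$. By Lemma 19, the law of $x'$ given $x\in X$ meets the conditions of Theorem 10. Since $\Pr(X)\le2b$,
$$\Pr(h(x)\ne y,\ x\in X)\le\rho_k\Pr(\mathrm{sign}(u\cdot x)\ne y,\ x\in X)+\frac{4b\gamma}{c_1}+8b\gamma .$$
The last two terms sum to at most $\mu'r$. Outside $X$, Lemma 20 shows that $h$ and $u$ disagree on mass at most $\mu'r$. Hence $\mathrm{err}_D(h)\le\rho_k\mathrm{OPT}+2\mu'r$, which gives (4.1).

Now consider Step 3. For a pair $(h,h')$, let $\Delta=\Pr(h\ne h')$, so that $\Delta\le\mathrm{err}_D(h)+\mathrm{err}_D(h')$. By Chernoff bounds, every skipped pair has $\Delta\le\epsilon/4$, and every other pair estimates $(\mathrm{err}_D(h)-\mathrm{err}_D(h'))/\Delta$ within $\mu/20$. The best candidate, of error $e_{\min}$, is therefore never eliminated. Comparing any survivor $h$ with it gives
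$$\mathrm{err}_D(h)-e_{\min}\le\max\Big\{\frac\epsilon4,\ \frac\mu{10}\big(\mathrm{err}_D(h)+e_{\min}\big)\Big\}.$$
Thus $\mathrm{err}_D(h)\le(1+\frac\mu4)e_{\min}+\frac\epsilon4$. Together with (4.1) and $\rho_k<2.1$, this proves the error bound.

There are $O(I+1)$ calls and $O(I^2+1)$ comparisons, with $I=O(\log\frac2\epsilon)$. Each band has mass $\Omega(\epsilon)$, so rejection sampling from it takes polynomial time. The resource bounds follow from Theorem 10 and Lemma 21. ∎

## 5 Conclusion and Future Works

With nearly the minimum number of labels, an efficient learner can attain every ratio above $\rho_\star=2.0917\ldots$ under every isotropic log-concave marginal. In the active SQ model it can attain no ratio below $\rho_\star$.

Several questions remain. We expect that $\rho_k=\rho_k^\circ$ for every $k$. We do not know whether proper learners have the same threshold, or whether the degree of the running time can be made independent of $\mu$ when $k=1$. It would also be valuable to derive Theorem 2 from a standard average-case assumption.

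## A Proof Details

### A.1 Analysis of PARTITION

Bounds like the next one are central in [BKL26, BK26]. We derive the form we need from the Poincaré inequality.

**Lemma 11.** *Let $\xi$ be log-concave with $\mathrm{Cov}(\xi)\preceq\mathrm{Id}$, and let $\mathrm{Var}(f)\le1$. Then $\|\kappa_j(f;\xi)\|_F\le j!\,C_P^{j/2}$.*

*Proof.* For a symmetric tensor $S$ of order $j$, define the Appell polynomial
$$p_S(\xi)=\Big\langle S,\ \nabla^j_\theta\frac{e^{\theta\cdot\xi}}{\mathbb Ee^{\theta\cdot\xi}}\Big|_{\theta=0}\Big\rangle .$$
For $j\ge1$, the generating function shows that $\mathbb Ep_S=0$ and $\partial_ip_S=j\,p_{S[e_i]}$. Lemma 22 gives $\mathbb Ep_S^2\le C_Pj^2\sum_i\mathbb Ep_{S[e_i]}^2$. By induction, $\mathbb Ep_S^2\le(j!)^2C_P^j\|S\|_F^2$. For $S=\kappa_j(f;\xi)$ we have $\|S\|_F^2=\mathrm{Cov}(f,p_S)$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 12.** *For all $k$ and $\gamma>0$, there are $m\ge\max\{k,3\}$ and $\beta\in(0,1)$ with the following property. Let $z$ be an isotropic log-concave random variable and $y\in\{-1,1\}$. Suppose that*
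$$|\kappa_j(y;z)|\le\beta\ \ (1\le j\le k),\qquad|\kappa_j(z)|\le\beta\ \ (3\le j\le m).\tag{A.1}$$
*Then $\min_b\Pr(y\ne b)\le\rho_k\Pr(y\ne\mathrm{sign}(z-\tau))+\gamma$ for every $\tau$.*

*Proof.* Otherwise there are counterexamples $(z_i,y_i,\tau_i)$ with $m=i$ and $\beta=1/i$. The cumulants of $z_i$ converge to those of $N(0,1)$, and hence so do the moments. So $z_i$ converges in law to $N(0,1)$, and every power of $z_i$ is uniformly integrable.

Along a subsequence, $(z_i,y_i)\to(z,y)$ in law and $\tau_i\to\tau\in[-\infty,\infty]$. In the limit, $\kappa_j(y;z)=0$ for $1\le j\le k$. For Gaussian $z$, this is the correlation of $y$ with the $j$th Hermite polynomial, so $(z,y)$ is $k$-blind. Since $z$ has no atoms, the probabilities converge too, and
$$\min_b\Pr(y\ne b)\ge\rho_k\Pr(y\ne\mathrm{sign}(z-\tau))+\gamma .$$
This contradicts Definition 4 if $\tau$ is finite, and contradicts $\rho_k\ge1$ otherwise. ∎

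**The estimates.** Here $O(\cdot)$ hides dependence on $k$ and $\gamma$. There are $(n\log\frac2\delta)^{O(1)}$ cells in total. By Hölder's inequality and Lemma 19, every function whose mean is estimated has variance $O(1)$. The cells of a level are fixed before its examples are drawn. Median-of-means estimation therefore achieves all the accuracies of Step 2 with probability $1-\delta/3$, using $O(s^k\log\frac n\delta)$ labels and $O(n^m\log\frac n\delta)$ unlabeled instances. We work on this event.

A subscript $R$ denotes conditioning on the cell $R$, and all cumulants below are conditional on $R$. Every cell of mass at least $\eta$ is processed, and every processed cell has mass at least $\eta/4$. On a processed cell the conditional moments are $O(1)$. The plug-in estimates therefore have entrywise error $O(c'n^{-m/2})$, or $O(c's^{-k/2})$ when labels are involved.

Write $\Sigma=\mathrm{Cov}_R(x)$. For small enough $c'$ we have $\|\hat\Sigma-\Sigma\|\le\lambda$, and hence
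$$\Sigma+\lambda\,\mathrm{Id}\preceq W^{-2}\preceq\Sigma+3\lambda\,\mathrm{Id},\qquad\|W\|\le\lambda^{-1/2}.\tag{A.2}$$
For small enough $c'$ we also have
$$\|\bar x-\mathbb E_Rx\|\le\sqrt\lambda,\quad \|\hat Y_j-\kappa_j(y;x)\|_\infty\le\tfrac\beta4\big(\tfrac{\sigma_0}{\sqrt s}\big)^k,\quad\|W^{\otimes j}(\hat K_j-\kappa_j(x))\|_F\le\beta'.\tag{A.3}$$
Cells are convex. So, conditionally on $R$, the vector $\xi=Wx$ is log-concave with covariance at most $\mathrm{Id}$.

Let $\sigma_R^2=\mathrm{Var}_R(u\cdot x)$ and $z_R=(u\cdot x-\mathbb E_R\,u\cdot x)/\sigma_R$. Call a cell $R$ *open* if its level is below $T$, $P(R)\ge\eta$, $\sigma_R\ge\sigma_0$, and $(z_R,y)$ violates (A.1).

**Lemma 13.** *Let $R$ be open. With probability $1-\delta/(3J^T)$, DIRECTIONS returns some $v$ with $|\mathrm{Cov}_R(v\cdot\xi,z_R)|\ge\zeta$.*

*Proof.* Put $a=W^{-1}u/\sigma_R$. By (A.2), $1\le\|a\|\le2$. Also by (A.2), every unit vector $v$ satisfies
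$$|\mathrm{Cov}_R(v\cdot\xi,z_R)-v\cdot a|=\frac{|v^\top W(\Sigma-W^{-2})u|}{\sigma_R}\le\frac{3\sqrt\lambda}{\sigma_0}=\zeta .$$
It therefore suffices to find a listed $v$ with $|v\cdot a|\ge2\zeta$.

*Case 1: $|\kappa_j(y;z_R)|>\beta$ for some $j\le k$.* Let $F=W^{\otimes j}S_j$. By (A.3), the true tensor $\kappa_j(y;x)$ is feasible for the convex program. Lemma 11 then gives $\|F\|_F\le\|\kappa_j(y;\xi)\|_F\le B$. Moreover,
$$|\langle F,a^{\otimes j}\rangle-\kappa_j(y;z_R)|=\frac{|\langle S_j-\kappa_j(y;x),u^{\otimes j}\rangle|}{\sigma_R^j}\le\frac\beta2\Big(\frac{\sigma_0}{\sqrt s}\Big)^k\frac{\|u\|_1^j}{\sigma_0^j}\le\frac\beta2 .$$
View $F$ as a matrix with left singular vectors $v_i$. Then
$$\beta/2\le\|a\|^{j-1}\|F^\top a\|\le2^{j-1}B\max_i|v_i\cdot a| .$$
Hence $\max_i|v_i\cdot a|\ge\beta'/B\ge2\zeta$.

*Case 2: $|\kappa_j(z_R)|>\beta$ for some $3\le j\le m$.* Let
$$K=W^{\otimes j}\hat K_j,\qquad \hat a=a/\|a\|,\qquad A=K[\hat a^{\otimes(j-2)}].$$
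By (A.3) and Lemma 11 with $f=v\cdot\xi$, we have $\|K[v]\|_F\le B$ for all unit $v$. In particular $\|A\|_F\le B$. Also $|\langle K,a^{\otimes j}\rangle|\ge\beta-2^j\beta'\ge\beta/2$, so $|\hat a^\top A\hat a|\ge\beta'$.

Write $K[g]=\sum_\iota g_\iota K_\iota$, where the $K_\iota$ are the symmetric matrix slices of $K$. For unit $v$ we have $v^\top(\sum_\iota K_\iota^2)v=\|K[v]\|_F^2\le B^2$. Lemma 23 gives $\mathbb E\|K[g]\|\le B\sqrt{2\ln2n}$.

Decompose $g=t\,\hat a^{\otimes(j-2)}+g_\perp$, where $t\sim N(0,1)$ is independent of $g_\perp$. By Jensen's and Markov's inequalities, $\|K[g_\perp]\|\le2B\sqrt{2\ln2n}$ with probability at least $\frac12$. Independently, $t\ge(8B/\beta')\sqrt{2\ln2n}$ with probability $n^{-O(1)}$. For large $C'$, both events occur in some repetition with the required probability.

In that repetition, $A'=K[g]/t$ satisfies $\|A'-A\|\le\beta'/4$. By Weyl's inequality, $A'$ has at most $16B^2/\beta'^2$ eigenvalues of modulus above $\beta'/2$, and each has modulus at most $2B$. Expanding in its eigenbasis $(v_i)$ gives
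$$\frac{3\beta'}4\le|\hat a^\top A'\hat a|\le\frac{\beta'}2+\frac{32B^3}{\beta'^2}\max_i(v_i\cdot\hat a)^2 .$$
Hence $\max_i|v_i\cdot a|\ge(\beta'/B)^{3/2}/\sqrt{128}\ge2\zeta$. ∎

**Lemma 14.** *Split an open cell $R$ along a vector $v$ given by Lemma 13. Its children $R'$ satisfy*
$$\sum_{R'}P(R')\sigma_{R'}^2\le P(R)\big(\sigma_R^2-\sigma_0^2\zeta^2/16\big).$$

*Proof.* Let $\ell=v\cdot W(x-\bar x)$, and let $\ell'$ be its nearest point in $\Gamma$. By (A.2) and (A.3), $\mathrm{Var}_R\,\ell\le1$ and $|\mathbb E_R\ell|\le1$. So $\mathbb E_R\ell^4$ is at most an absolute constant, by Lemma 19. Since
$$|\ell-\ell'|\le\zeta/4+|\ell|\mathbf 1_{\{|\ell|>C/\zeta\}},$$
a large absolute $C$ gives $\mathbb E_R(\ell-\ell')^2\le\zeta^2/4$. Thus $|\mathrm{Cov}_R(\ell',z_R)|\ge\zeta/2$ and $\mathrm{Var}_R\,\ell'\le4$. Cauchy–Schwarz gives $\mathrm{Var}_R(\mathbb E_R[z_R\mid\ell'])\ge\zeta^2/16$. The claim follows from the law of total variance and $\sigma_R\ge\sigma_0$. ∎

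*Proof of Theorem 10.* We exhibit one good tree among those searched in Step 3. Starting at the root, split every open cell as in Lemma 14, and make every other cell a leaf. There are at most $J^T$ internal nodes, so all uses of Lemma 13 succeed with probability $1-\delta/3$. We sort the leaves into four kinds.

1. *Leaves at level $T$.* The sum of $P(R)\sigma_R^2$ over the current leaves is non-negative and starts at $\mathrm{Var}(u\cdot x)\le1$. If the level-$T$ leaves have total mass $\pi$, then Lemma 14 lowers this sum by at least $\pi\sigma_0^2\zeta^2/16$ at each of the $T$ levels. Hence $\pi\le\gamma$.
2. *Leaves with $P(R)<\eta$.* Their total mass is at most $J^T\eta=\gamma$.
3. *Other leaves with $\sigma_R<\sigma_0$.* Predict $\mathrm{sign}(\mathbb E_R\,u\cdot x)$. This differs from $\mathrm{sign}(u\cdot x)$ only if $|u\cdot x|\le\gamma$ or $|u\cdot x-\mathbb E_R\,u\cdot x|>\gamma$. The second event has conditional probability at most $\sigma_0^2/\gamma^2=\gamma$.
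4. *All remaining leaves.* These satisfy (A.1). By Lemma 12, the best constant has conditional error at most $\rho_k\,P_R(\mathrm{sign}(u\cdot x)\ne y)+\gamma$.

Summing over the leaves, this tree has error at most $\rho_k\mathrm{err}_P(u)+P(|u\cdot x|\le\gamma)+3\gamma$.

Each tree has $O(1)$ nodes, so Step 3 searches $(n\log\frac2\delta)^{O(1)}$ trees. By Hoeffding's inequality and a union bound, it loses at most another $\gamma$ with probability $1-\delta/3$. Every step runs in the stated time. ∎

### A.2 Analysis of the lower bound

Write $x=(t,\tilde x)\in\mathbb R\times\mathbb R^{d-1}$, with $x$ standard Gaussian. Let $v\in\mathbb R^{d-1}$ have a uniformly random support of size $s'=s-1$ and independent uniform entries $\pm1/\sqrt{s'}$ on it. Let $\mathrm h_j$ be the orthonormal Hermite polynomials.

**Lemma 15.** *Let $G:\mathbb R^2\to[-1,1]$ be such that each $G(t,\cdot)$ is orthogonal to all polynomials of degree at most $k$. Let $|f|\le1$ and $\mathbb E|f(x)|\le\pi$, where $\pi\ge e^{-L}$. Then*
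$$\Pr_v\Big(\big|\mathbb E_x[f(x)\,G(t,v\cdot\tilde x)]\big|>\omega_0\pi\Big)\le2e^{-L}.$$

*Proof.* Let $v'$ be an independent copy of $v$. Then $s'\,v\cdot v'$ is a sum of a hypergeometric number of independent signs. Hoeffding's comparison with the binomial law gives
$$\mathbb Ee^{s_*v\cdot v'}\le\Big(1+\frac{s'}{d-1}\Big(\cosh\frac{s_*}{s'}-1\Big)\Big)^{s'}\le e^{s_*^2/(d-1)}\le e .$$

Suppose the lemma fails. After possibly negating $f$, the expectation exceeds $\omega_0\pi$ for all $v$ in a set $\mathcal A$ of probability at least $e^{-L}$. From now on, condition on $v,v'\in\mathcal A$. Then $\mathbb Ee^{s_*|v\cdot v'|}\le2e^{1+2L}\le e^{3L}$. So $s_*|v\cdot v'|$ is stochastically dominated by $3L$ plus a standard exponential variable, and
$$\mathbb E|v\cdot v'|^j\le(4L/s_*)^j=(\vartheta/L)^j\quad(j\le L),\qquad\text{where }\vartheta=4L^2/s_*\le\tfrac14 .$$

Expand $G(t,z)=\sum_{j>k}G_j(t)\mathrm h_j(z)$, so that $\sum_jG_j(t)^2\le1$. The function $H=\mathbb E_vG(t,v\cdot\tilde x)$ has components $H_j=G_j(t)\,\mathbb E_v\mathrm h_j(v\cdot\tilde x)$. For fixed $t$ they are orthogonal, and $\|H_j\|_2^2=G_j(t)^2\,\mathbb E(v\cdot v')^j$. Gaussian hypercontractivity gives $\|H_j\|_L\le L^{j/2}\|H_j\|_2$. Therefore
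$$\Big\|\sum_{k<j\le L}H_j\Big\|_L\le\sum_{j>k}\vartheta^{j/2}\le2\vartheta^{(k+1)/2},\qquad\Big\|\sum_{j>L}H_j\Big\|_2\le(\vartheta/L)^{L/2}.$$
These bounds hold for each $t$, and hence also for the norms over $x$.

Finally, $\|f\|_{L/(L-1)}\le\pi^{1-1/L}\le e\pi$ and $\|f\|_2\le\sqrt\pi\le e^{L/2}\pi$. Hölder's inequality gives
$$\mathbb E[fH]\le(2e+1)\,\pi\,\vartheta^{(k+1)/2}<\omega_0\pi,$$
which contradicts the choice of $\mathcal A$. ∎

*Proof of Theorem 8.* Let $g(t,\cdot)$ be, for each $t$, the conditional mean of the label in a $k$-blind pair, and put $\bar g(t)=\mathbb E_zg(t,z)$. Define $D_v$ by $\mathbb E[y\mid x]=g(t,v\cdot\tilde x)$, and $D_0$ by $\mathbb E[y\mid x]=\bar g(t)$. For any query,
$$\mathbb E_{D_v}[\chi\psi]-\mathbb E_{D_0}[\chi\psi]=\mathbb E[f(x)\,G(t,v\cdot\tilde x)],$$
where $G=(g-\bar g)/2$ and $f=\chi\cdot(\psi(\cdot,1)-\psi(\cdot,-1))$. Lemma 15 applies with $\pi=\mathbb E\chi\ge1/N$.

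Fix the learner's coins and answer all queries according to $D_0$. This determines the queries and the output $h$ independently of $v$. Treat the error of $h$ as one more query, with $\chi=1$. With probability at least $1-2(N+1)e^{-L}\ge0.9$ over $v$, all answers are valid for $D_v$ and
$$\mathrm{err}_{D_v}(h)\ge\mathrm{err}_{D_0}(h)-\omega_0\ge\tfrac12\,\mathbb E(1-|\bar g(t)|)-\omega_0 .\tag{A.4}$$
By averaging, for some $v$ this holds with probability at least $0.9$ over the coins.

*Part 1.* Use the pair (2.1) for every $t$. Then $\bar g=0$, and the halfspace $(0,v)$ has error $1/(2\rho_k^\circ)$.

*Part 2.* Let $\tau_0=Q^{-1}(\frac14)$. For each $\tau$ we build a $1$-blind pair on which the threshold $\tau$ has error $\min\{Q(|\tau|),\frac14\}$ and the best constant has twice that error.

- If $|\tau|\ge\tau_0$, take $y=\mathrm{sign}(\tau)\,\mathrm{sign}(|z|-|\tau|)$.
- If $|\tau|<\tau_0$, apply Lemma 17 to the pair for $\tau_0$, which is balanced.

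This construction is measurable in $\tau$. For $\theta\in(0,\frac\pi2)$, let $g(t,\cdot)$ come from the pair with $\tau=-t\cot\theta$. The $s$-sparse halfspace $(\cos\theta,\,v\sin\theta)$ then has error $\mathbb E\min\{Q(|t|\cot\theta),\frac14\}$. By continuity, this equals $\nu$ for some $\theta$. For that $\theta$, the right side of (A.4) is $2\nu-\omega_0$. ∎

## B The Structure of $\rho_k$

Let $a_\star=\sqrt{2\ln2}$ and $e_\star=2Q(a_\star)=1/(2\rho_\star)<\frac14$. Let $U(x)=\varphi(Q^{-1}(x))$ be the Gaussian isoperimetric function. It increases on $[0,\frac12]$ and satisfies
$$U'=Q^{-1},\qquad U''=-1/U,\qquad (U')^2=2\ln(\varphi(0)/U).$$
Every event $A$ satisfies $\mathbb E[z\mathbf 1_A]\le U(\Pr A)$, with equality only if $A$ is almost surely an upper tail of $z$. The next inequality is in the spirit of Bobkov's two-point inequality.

**Lemma 16.** *If $\alpha,\beta\ge0$ and $0<\alpha+\beta\le e_\star$, then*
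$$U(\alpha)+U(\beta)\le U\big(\rho_\star(\alpha+\beta)-|\alpha-\beta|\big).$$

*Proof.* First let $\alpha+\beta=e_\star$. Put $F(r)=U(\frac{e_\star-r}2)+U(\frac{e_\star+r}2)$ for $r\in[0,e_\star]$. We must show that $F(r)\le U(\frac12-r)$.

We have $F(0)=2\varphi(a_\star)=\varphi(0)$ and $F'(0)=0$. If $U_1,U_2$ are the two summands of $F$, then
$$F''=-\frac14\Big(\frac1{U_1}+\frac1{U_2}\Big)\le-\frac1F .$$
Thus $F'<0$ on $(0,e_\star)$. Multiplying by $F'$ and integrating gives $(F')^2\ge2\ln(\varphi(0)/F)$. Write $F(r)=U(x(r))$ with $x(r)\le\frac12$. The last inequality says that $x'(r)\le-1$. Hence $x(r)\le\frac12-r$, as required.

In general, write $(\alpha,\beta)=\theta(\alpha_1,\beta_1)$ with $\alpha_1+\beta_1=e_\star$ and $\theta\le1$. Let $q_1=\frac12-|\alpha_1-\beta_1|$, which exceeds both $\alpha_1$ and $\beta_1$. At $x=Q(t)$ with $t>0$,
$$\frac{xU'(x)}{U(x)}=\frac{tQ(t)}{\varphi(t)}=\int_0^\infty e^{-w-w^2/(2t^2)}\,dw .$$
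This increases in $t$, so it decreases in $x$. Consequently $U(\theta x)/U(x)$ is non-decreasing on $(0,\frac12]$, and
$$U(\alpha)+U(\beta)\le\frac{U(\theta q_1)}{U(q_1)}\big(U(\alpha_1)+U(\beta_1)\big)\le U(\theta q_1).$$
Finally, $\theta q_1=\rho_\star(\alpha+\beta)-|\alpha-\beta|$. ∎

The next lemma moves a threshold toward the origin at no cost. It uses the classical stopping of Brownian motion at a square-root boundary.

**Lemma 17.** *Let $(z,y)$ be balanced and $k$-blind, let $\tau_0>0$, and let $|\tau|\le\tau_0$. There is a balanced $k$-blind pair $(z',y')$ with*
$$\Pr(y'\ne\mathrm{sign}(z'-\tau))=\Pr(y\ne\mathrm{sign}(z-\tau_0)).$$

*Proof.* Let $Z_t$ be an independent standard Brownian motion. Let $t_*$ be the first time at which $|Z_t-\tau|=\tau_0\sqrt{1-t}$. Since $|\tau|\le\tau_0$ and $Z_1\ne\tau$ almost surely, we have $t_*<1$. Write $Z_{t_*}=\tau-\varsigma S\tau_0$, where $S=\sqrt{1-t_*}$ and $\varsigma=\pm1$. Put
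$$z'=Z_{t_*}+\varsigma Sz,\qquad y'=\varsigma y.$$
By the strong Markov property, $z'$ has the law of $Z_1$. Given the stopped path, $z'$ is affine in $z$, so $\mathbb E[y'z'^j]=0$ for $0\le j\le k$. The two errors agree because $z'-\tau=\varsigma S(z-\tau_0)$. ∎

For a balanced $k$-blind pair and $\deg f\le k$, we have $\mathbb E[y\,\mathrm{sign}(z)]=\mathbb E[y(\mathrm{sign}(z)-f(z))]$. So this correlation is at most $E_k$. Lemma 17 and the symmetry $(z,y,\tau)\mapsto(-z,-y,-\tau)$ extend the bound to all thresholds:
$$2\,\mathbb E[y\mathbf 1_{\{z>\tau\}}]=\mathbb E[y\,\mathrm{sign}(z-\tau)]\le E_k\quad\text{for all balanced $k$-blind pairs.}\tag{B.1}$$

**Lemma 18.** *Let $\mathcal K_n=\sum_{j=0}^n\mathrm h_j^2$. Then $\mathcal K_n(\tau)\ge c\sqrt n\,(1+\tau^2)$ for $n\ge1$, where $c>0$ is an absolute constant.*

*Proof.* Let $V=\sum_{j=1}^n(\mathrm h_j^2+\mathrm h_{j-1}^2)$, so that $\mathcal K_n\le V\le2\mathcal K_n$. The identity $\mathrm h_j'=\sqrt j\,\mathrm h_{j-1}$ and the three-term recurrence give $V'(\tau)=2\tau\mathcal K_{n-1}(\tau)$. So $V$ is minimized at $0$, and $\mathcal K_n(\tau)\ge\mathcal K_n(0)/2$ for every $n$. Substituting this bound into $V'$ and integrating gives
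$$V(\tau)\ge\mathcal K_n(0)+\tau^2\mathcal K_{n-1}(0)/2.$$
To finish, note that $\mathcal K_n(0)=\sum_{i\le n/2}\binom{2i}i4^{-i}=\Omega(\sqrt{n+1})$. ∎

*Proof of Theorem 5.* Throughout, $q=Q(\tau)$ and $e=\Pr(y\ne\mathrm{sign}(z-\tau))$.

*(i)* Let $y=\mathrm{sign}(z)\,\mathrm{sign}(a_\star-|z|)$. This function is odd, and $\mathbb E[yz]=2\varphi(0)-4\varphi(a_\star)=0$. So the pair is balanced and $2$-blind. Its correlation with $\mathrm{sign}(z)$ is $1-1/\rho_\star$, and (B.1) gives $\rho_2^\circ\ge\rho_\star$. It remains to prove $\rho_1\le\rho_\star$.

Take a $1$-blind pair. By symmetry, assume $\tau\ge0$. Let
$$\alpha=\Pr(y=-1,\,z>\tau),\qquad\beta=\Pr(y=1,\,z\le\tau),$$
so that $e=\alpha+\beta$. If $e>e_\star$, then $\rho_\star e>\frac12$ and we are done. Otherwise, $\mathbb E[z\mathbf 1_{\{y=1\}}]=0$ gives
$$U(q)=\mathbb E[z\mathbf 1_{\{z>\tau\}}]=\mathbb E[z\mathbf 1_{\{y=-1,\,z>\tau\}}]-\mathbb E[z\mathbf 1_{\{y=1,\,z\le\tau\}}]\le U(\alpha)+U(\beta).\tag{B.2}$$
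In particular $e>0$. Lemma 16 yields $q\le\rho_\star e-|\alpha-\beta|$, and hence $\Pr(y=1)=q-\alpha+\beta\le\rho_\star e$.

We also record the equality case. If $\min_b\Pr(y\ne b)=\rho_\star e$, then $e\le e_\star$ and $q\ge\rho_\star e-|\alpha-\beta|$. By Lemma 16, (B.2) must then be an equality, so both error events are tails. Thus $y$ is a non-constant function of $z$ with at most three sign changes. Some polynomial of degree at most three has the same sign as $y$, and hence the same sign as $y-\mathbb Ey$. Its covariance with $y$ is positive. Therefore *no $3$-blind pair attains equality*.

For the other two parts, use symmetry to assume instead that $p=\Pr(y=1)\in(0,\frac12]$; the case $p=0$ is trivial. Put
$$M=\mathbb E[y\mathbf 1_{\{z>\tau\}}]=2p\Pr(z>\tau\mid y=1)-q .$$
Then $e=p-M$. For a $k$-blind pair, the law of $z$ given $y=1$ matches $k$ Gaussian moments. Lemma 24 gives
$$M\le2p\Big(q+\frac1{\mathcal K_{\lfloor k/2\rfloor}(\tau)}\Big)-q\le\frac{2p}{\mathcal K_{\lfloor k/2\rfloor}(\tau)} .\tag{B.3}$$

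*(ii)* If $\rho_3=\rho_\star$, there is a sequence of $3$-blind pairs and thresholds with $M/p\to1-1/\rho_\star>\frac12$. Since $\mathcal K_1(\tau)=1+\tau^2$, (B.3) keeps $\tau$ bounded. Since $0<M\le2p-q$, the number $p$ stays away from zero. A subsequential weak limit is then a $3$-blind pair that attains equality, which is impossible.

*(iii)* By (B.3) and Lemma 18, for $k\ge2$,
$$M\le\frac{Cp}{\sqrt k\,(1+\tau^2)}.\tag{B.4}$$
Hence $\rho_k=1+O(k^{-1/2})$. Together with $\rho_k^\circ\le\rho_k$ and Lemma 25, this gives both asymptotic bounds and $E_k=\Theta(k^{-1/2})$.

For equality it suffices to show $M\le E_kp$, since then $p\le\rho_k^\circ e$. There are two cases.

- Suppose $q\ge E_k$. The function $(\mathbb E[y\mid z]-\mathbb Ey)/(2-2p)$ takes values in $[-1,1]$ and defines a balanced $k$-blind pair. Applying (B.1) to that pair gives $M\le(1-p)E_k-(1-2p)q\le E_kp$.
- Suppose $q<E_k$. Then $\tau>Q^{-1}(E_k)$, which tends to infinity with $k$. For large $k$, (B.4) and Lemma 25 give $M\le E_kp$. ∎

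## C Useful Lemmas

**Lemma 19 ([LV07, KLT09]).** *Log-concavity is preserved by affine maps and by conditioning on convex sets. Every log-concave real random variable $\ell$ satisfies $\|\ell\|_j\le Cj\|\ell\|_2$ for $j\ge2$. There are absolute constants $c>0$ and $c_1\in(0,1)$ such that the following hold for isotropic log-concave $x$, unit $w$ and $b\in(0,1]$.*

1. *The density of $w\cdot x$ is at most $1$, and $\Pr(|w\cdot x|\le b)\ge cb$.*
2. *The vector $x'=c_1(w\cdot x/b,\ x)$ satisfies $\mathbb E[x'x'^\top\mid|w\cdot x|\le b]\preceq\mathrm{Id}$.*

Part 2 follows from Part 1 and the bound $Ce^{-c\|x\|}$ on two-dimensional isotropic log-concave densities. That bound gives $\mathbb E[(v\cdot x)^2\mathbf 1_{\{|w\cdot x|\le b\}}]=O(b)$ for every unit $v\perp w$.

**Lemma 20 ([BL13]).** *Let $x$ be isotropic log-concave, and let $u,w$ be unit vectors at angle $\theta$. Then $\Pr(\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(w\cdot x))\ge c\theta$. For every $\mu'>0$ there is $\Lambda=\Lambda(\mu')\ge2$ such that, if $\theta<\pi/2$,*
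$$\Pr\big(\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(w\cdot x),\ |w\cdot x|\ge\Lambda\theta\big)\le\mu'\theta .$$

**Lemma 21 ([She21, Theorem 5]; see also [Zha18]).** *Under Assumption 1, given $r,\delta\in(0,1)$, the localized Perceptron returns an $s$-sparse unit vector $w$. It uses $s\cdot\mathrm{polylog}\frac d{r\delta}$ labels and $\mathrm{poly}(d,\frac1r,\log\frac1\delta)$ time. There is an absolute constant $c_0\in(0,1)$ such that, if $u\in\mathcal C$ has $\mathrm{err}_D(u)\le c_0r$, then with probability $1-\delta$ the angle between $w$ and $u$ is at most $r$.*

Here the disagreement guarantee has been converted to an angle by Lemma 20. One initialization lemma in [She21] asserts $\mathbb E[y\,u\cdot x]=\Omega(1)$ for noise rates $\nu\le\frac14$, and the extremal pair of Appendix B shows that $\frac14$ is too large. That lemma is needed only for small $\nu$, where it follows from $\mathbb E[y\,u\cdot x]\ge\mathbb E|u\cdot x|-2\sqrt\nu$.

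**Lemma 22 (KLS; [BKL26, Theorem 1.1], see also [BK26]).** *There is an absolute constant $C_P\ge1$ such that $\mathrm{Var}f(\xi)\le C_P\|\mathrm{Cov}(\xi)\|\cdot\mathbb E\|\nabla f(\xi)\|^2$ for every log-concave $\xi$ and every locally Lipschitz, square-integrable $f$.*

**Lemma 23 ([Tro15, Theorem 4.1.1]).** *For symmetric $n\times n$ matrices $A_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum_ig_iA_i\|\le\sqrt{2\|\sum_iA_i^2\|\ln 2n}$.*

**Lemma 24 (Chebyshev–Markov–Stieltjes; [Akh65, §2.5]).** *If $z'$ has the same first $2n$ moments as $N(0,1)$, then $|\Pr(z'>\tau)-Q(\tau)|\le1/\mathcal K_n(\tau)$ for all $\tau$.*

**Lemma 25 ([DKPZ21], from a theorem of Ganzburg).** *$E_k=\Omega(k^{-1/2})$.*
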